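# Total Stability of SVMs with the Pinball Loss: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A support vector machine (SVM) is totally stable if it moves little when its data, its regularization parameter $\lambda$ and its kernel all change slightly. The known bounds do not need a differentiable loss, but they diverge as $\lambda\to0$. We determine the true modulus of stability for the pinball loss, the linear kernel and Gaussian inputs whose dimension is proportional to the sample size $n$. The SVM stays totally stable down to $\lambda=0$, but with a different exponent than least squares. A perturbation of size $\varepsilon$, which moves least squares by $\mathcal O(\varepsilon^{1/2})$, moves it by $\mathcal O(\min\{\varepsilon^{1/3},(\varepsilon/\lambda)^{1/2}\})$, and the cube root is attained in each of the three arguments. In particular, one observation moves unregularized quantile regression by order $n^{-1/3}$. We also prove that the root mean square error of leave-one-out cross-validation is then of exact order $n^{-1/3}$, which confirms a recently conjectured exponent.

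## 1 Introduction

Let $(X,Y)$ have an unknown distribution $\mathrm P$ on $\mathcal X\times\mathbb R$, and suppose that $Y$ is to be predicted from $X$ using $n$ independent observations with empirical distribution $\mathrm D$. Given a convex loss $L$, a kernel $k$ with reproducing kernel Hilbert space $H$ and a regularization parameter $\lambda$, the *support vector machine* is
$$f_{\mathrm D,\lambda,k}:=\arg\min_{f\in H}\ \mathbb E_{\mathrm D}[L(Y,f(X))]+\lambda\|f\|_H^2,$$
see Steinwart and Christmann (2008). Several standard losses have a kink. The one studied here is the *pinball loss* of quantile regression,
$$L(y,t)=\rho(y-t),\qquad \rho(r):=\max\{\tau r,(\tau-1)r\},\qquad \tau\in(0,1).$$

*Total stability* concerns simultaneous changes of the triple $(\math D,\lambda,k)$. Christmann et al. (2018) proved it for differentiable losses. Köhler and Christmann (2021) removed differentiability. For bounded kernels, convex Lipschitz losses and $\lambda=\min\{\lambda_1,\lambda_2\}$, their Theorem 2.3 bounds the $L_2(\mathrm P^X)$-distance of two SVMs by a constant times
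$$\frac{\|\mathrm P_1-\mathrm P_2\|_{tv}}{\lambda}+\frac{|\lambda_1-\lambda_2|}{\lambda^2}+\frac{\|k_1-k_2\|_{L_2}+\|k_1-k_2\|_{L_2}^{1/2}}{\lambda}.\tag{1}$$
Like the bound of Bousquet and Elisseeff (2002), this rests on the strong convexity of the penalty. It says nothing as $\lambda\to0$, where qualitative robustness is also known to fail (Hable and Christmann, 2011). So (1) leaves open whether a weakly regularized SVM is totally stable on typical data, and whether the kink makes a difference there.

We answer both questions in the Gaussian linear model with dimension proportional to $n$. The SVM is totally stable without any regularization, but the kink changes the exponents to
$$\|\mathrm D_1-\mathrm D_2\|_{tv}^{1/3}+|\lambda_1-\lambda_2|^{2/3}+\big(\|k_1-k_2\|_{L_2}/\|k_1\|_{L_2}\big)^{2/3}.\tag{2}$$
For least squares the corresponding exponents are $1/2$, $1$ and $1$.

The error of a single estimator in this model is well understood (El Karoui et al., 2013; Donoho and Montanari, 2016; Thrampoulidis et al., 2018). For smooth, strongly convex problems, leave-one-out expansions show that one observation has an effect of order $n^{-1/2}$. Recent nonsmooth extensions treat nonsmooth penalties (Lin et al., 2026) and a fixed number of primal–dual iterations (Tan and Bellec, 2026).

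The closest work is the preprint arXiv:2612.41595 on the variance of cross-validation. Its Section 7.5 considers unpenalized two-slope losses with Gaussian inputs and noise. It assumes that a law for perturbing a positive fraction of the sample persists down to a single observation. This leads to the prediction that one observation moves the fit by $n^{-1/3}$, and to its Conjecture 34, by which the error of leave-one-out cross-validation has that order too. The prediction of this exponent is due to that preprint. We prove both orders. Cubic laws for near-optimal solutions were proposed earlier in combinatorial optimization by Aldous and Percus (2003).

Three ingredients of our proofs have earlier sources. Summing over the set of interpolated observations goes back to Koenker and Bassett (1978). Changing variables to show that near-ties in a linear program are rare is in the spirit of Spielman and Teng (2004). Comparing two solutions through the monotonicity of the subdifferential is how Köhler and Christmann (2021) handle kinks.

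Section 2 states the stability theorems and Section 3 treats cross-validation. All proofs are in the appendices.

## 2 Total stability for the pinball loss

Let $\mathcal X=\mathbb R^p$ and fix $\tau\in(0,1)$ and $\eta>0$. We impose the following conditions.

**(P1)** $X\sim\mathcal N(0,I_p)$ and $\eta n\le p\le(1-\eta)n$.

**(P2)** $Y=\langle\beta^*,X\rangle+Z$, where $\|\beta^*\|=1$ and $Z$ is independent of $X$.

**(P3)** $Z$ has finite moments of all orders and a density $e^{-U}$, where $U\in C^2(\mathbb R)$ and $U''$ is bounded.

Gaussian and logistic noise satisfy (P3). The constants $c,C>0$ depend only on $\tau$, $\eta$, the law of $Z$ and any subscript they carry. They may change from line to line, and $\asymp$ denotes equality up to such constants.

We compare two triples.

- In $(\mathrm D_1,\lambda_1,k_1)$, the sample consists of $n$ independent observations and $k_1(x,x')=\sum_{i\le p}x_ix_i'$.
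- In $(\mathrm D_2,\lambda_2,k_2)$, the sample contains $m\ge0$ further independent observations and $k_2(x,x')=\sum_{i\le p-l}x_ix_i'$. The $l\ge0$ omitted coordinates of $\beta^*$ are assumed to vanish.

We allow $\lambda_i=0$, in which case the minimizer is still almost surely unique. Write $f_i:=f_{\mathrm D_i,\lambda_i,k_i}$ and
$$\varepsilon:=\frac mn+|\lambda_1-\lambda_2|^2+\frac ln .$$
We have $\|\mathrm D_1-\mathrm D_2\|_{tv}=2m/(n+m)$, and $\|k_1-k_2\|^2/\|k_1\|^2=l/p$ in $L_2(\mathrm P^X\otimes\mathrm P^X)$. Hence (2) is of order $\varepsilon^{1/3}$.

**Theorem 2.1.** *There is a constant $c_0>0$ with the following property. Let (P1)–(P3) hold, let $m/n,\ l/n,\ \lambda_1,\ \lambda_2\in[0,c_0]$, and let $\varepsilon\ge1/n$. Denote $\lambda:=\min\{\lambda_1,\lambda_2\}$ and*
$$\omega:=\min\big\{\varepsilon^{1/3},\sqrt{\varepsilon/\lambda}\big\}.$$
*Then, for every $q\ge1$ and all $n\ge C_q$,*
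$$\Big(\mathbb E\|f_1-f_2\|_{L_2(\mathrm P^X)}^q\Big)^{1/q}\le C_q\,\omega .$$

The next theorem shows that this bound is attained.

**Theorem 2.2.** *In the situation of Theorem 2.1, assume that $\lambda_1=0$ or that $|\lambda_1-\lambda_2|^2\le(m+l)/n$. Then, for all $n\ge C$,*
$$\mathbb P\big(\|f_1-f_2\|_{L_2(\mathrm P^X)}\ge c\,\omega\big)\ge c .$$
*If $\lambda_1=0$, the expected number of observations in $\mathrm D_1$ whose residual changes its sign in $\{-,0,+\}$ is $\asymp n\varepsilon^{1/3}$.*

The table lists some special cases. Its last column follows by subtracting the normal equations.

| Perturbation | Pinball loss, exact order | Least squares |
|---|---|---|
| one observation, $\lambda=0$ | $n^{-1/3}$ | $\mathcal O(n^{-1/2})$ |
| one observation, fixed $\lambda$ | $\min\{n^{-1/3},(n\lambda)^{-1/2}\}$ | $\mathcal O(n^{-1/2})$ |
| $\lambda_1=0$ replaced by $\lambda_2\ge n^{-1/2}$ | $\lambda_2^{2/3}$ | $\mathcal O(\lambda_2)$ |
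| $l$ features omitted, $\lambda=0$ | $(l/n)^{1/3}$ | $\mathcal O((l/n)^{1/2})$ |

**Remark 2.3.** The same exponent governs changes of the regionalization of a localized SVM, if the regions are defined by an extra input independent of $(X,Y)$. Conditionally on that input, moving a border across $m$ observations adds them to one local sample and removes them from another. If the local samples satisfy our assumptions, both unregularized local SVMs move by order $(m/n)^{1/3}$.

The idea of the proof for $\lambda_1=0$ is as follows. Let $\Delta$ be the change of the coefficient vector, and suppose that $\kappa$ residuals change sign.

1. Near-ties are rare in both the primal and the dual problem. So $\kappa$ sign changes require an amount of work $\mathcal E\gtrsim\kappa^3/n^2$.
2. Only few points stop being interpolated, so $\Delta$ lies in one of few subspaces of dimension at most $\kappa$. The perturbation is in general position to these subspaces, which gives $\mathcal E\lesssim\sqrt{n\varepsilon\kappa}\,\|\Delta\|$.
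3. A movement within such a subspace crosses about $n\|\Delta\|$ observations, so $\|\Delta\|\lesssim\kappa/n$.

Together these give $\kappa\lesssim n\varepsilon^{1/3}$ and the upper bound. For the lower bound, the SVM must follow the perturbation by about $\sqrt\varepsilon$. Within such a subspace this requires a movement that is larger by the factor $\sqrt{n/\kappa}$.

## 3 Leave-one-out cross-validation

Let $f$ be the SVM with kernel $k_1$ and $\lambda=0$, and let $f^{(i)}$ be the same SVM computed without observation $i$. For a test loss $\ell$, define
$$\mathrm{CV}:=\frac1n\sum_{i=1}^n\ell\big(y_i-f^{(i)}(x_i)\big),\qquad \mathcal R(f):=\mathbb E_{\mathrm P}\,\ell(Y-f(X)).$$
For sufficiently stable methods, $\mathrm{CV}$ estimates the risk at the rate $n^{-1/2}$ and admits normal confidence intervals (Bayle et al., 2020). Quantile regression behaves differently.

**Theorem 3.1.** *Let (P1)–(P3) hold, and let $\ell=\rho$ or $\ell(r)=r^2$. Then, for all $n\ge C$,*
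$$c\,n^{-2/3}\le\mathbb E\big(\mathrm{CV}-\mathcal R(f)\big)^2\le C\,n^{-2/3}.$$

The upper bound follows from stability. The lower bound needs more than Theorem 2.2, because the effects of different observations could cancel. We show that the effect of one observation on the prediction at another is, after averaging, nearly symmetric in the two. The effects therefore reinforce each other.

**Remark 3.2.** Section 2 also gives $\mathbb E\sum_i\|f-f^{(i)}\|_{L_2(\mathrm P^X)}^2\asymp n^{1/3}$, whereas the total variance of $f$ is bounded. So this form of the jackknife overestimates the variance by an unbounded factor. For least squares the jackknife is off by a constant factor (El Karoui and Purdom, 2018).

## 4 Discussion

In the model studied here, total stability requires neither a differentiable loss nor a positive regularization parameter. Dropping both, however, turns a square root into a cube root. The penalty begins to help exactly when $\lambda$ exceeds $\varepsilon^{1/3}$.

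The results have several limits. They concern Gaussian inputs and linear kernels, whereas (1) is free of distributional assumptions. We have no matching lower bound when the dominant perturbation is a change between two positive regularization parameters. Theorem 3.1 gives the order in mean square, but no limiting constant or limit law. It would be interesting to know for which kernel spectra the cube-root law persists.

## A Auxiliary results regarding a single SVM

After a rotation of the first $p-l$ coordinates, $\beta^*=e_1$. From now on $X$ is the $n\times p$ design matrix with rows $x_j$, and $z$ is the noise vector. Subscripts select rows, $\Pi_V$ is the orthogonal projection onto $V$, and $\|\cdot\|$ is the Euclidean or operator norm.

An event is *overwhelming* if its complement has probability $\mathcal O(n^{-q})$ for every $q$. We write $A=\mathcal O_L(b)$ if $(\mathbb E|A|^q)^{1/q}\le C_qb$ for every $q$ and all $n\ge C_q$. By Hölder's inequality, such bounds can be added and multiplied. The quantities we bound are all $\mathcal O_L(n^C)$ for crude reasons, so it suffices to bound them on an overwhelming event.

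We use symmetrization, the contraction principle and the Gaussian Poincaré inequality (Boucheron et al., 2013), and the following facts.

**(F1)** With probability at least $1-2e^{-t}$, a standard Gaussian $N\times k$ matrix has norm at most $\sqrt N+\sqrt k+\sqrt{2t}$ and, if $k\le N$, smallest singular value at least $\sqrt N-\sqrt k-\sqrt{2t}$ (Davidson and Szarek, 2001).

**(F2)** Let $S$ be the supremum of the absolute values of countably many centered sums $\sum_j\phi_j(\xi_j)$, with independent $\xi_j$, summands bounded by $1$ and variances at most $v$. Then $\mathbb P(S>2\mathbb ES+C\sqrt{vt}+Ct)\le e^{-t}$ (Massart, 2000).

**(F3)** Let $e^{-\psi}$ be a density on a product of $k$ intervals of length at least $1$, with $\|\nabla^2\psi\|\le C$. Then $e^{-\psi(v)}\le C_k\prod_i(1+|\partial_i\psi(v)|)$.

For (F3), note that $\psi$ increases by at most a constant on a box with corner $v$ and sides $1/(2+2|\partial_i\psi(v)|)$. Note also that (P3) gives $|U'(t)|\le C(1+|t|)$. So the noise density has an integrable derivative and is bounded.

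### A.1 The law of the solution

Consider one SVM $\langle\beta,\cdot\rangle$ with $\lambda\le c_0$. Put $\mu:=2n\lambda$, $h:=\beta-e_1$ and $r:=y-X\beta=z-Xh$. The vector $\beta$ is optimal if and only if there is an $\alpha\in\mathbb R^n$ with
$$X^\top\alpha=\mu\beta,\qquad \alpha_j\in\partial\rho(r_j)\subseteq\mathcal I:=[\tau-1,\tau].\tag{3}$$
Define
$$T:=\{j:r_j=0\},\qquad d:=p-|T|,\qquad a:=\alpha_{T^c}\in\{\tau-1,\tau\}^{T^c},$$
and call $\pi=(T,a)$ the *pattern*.

Almost surely, any $p$ of the $x_j$ and any $p+1$ of the $(x_j,y_j)$ are linearly independent. Hence $d\ge0$, $\beta$ determines $\alpha$, and $\sigma^2:=\|a\|^2\asymp n$. If $\mu=0$, then almost surely every minimizer has $d=0$, since otherwise the Gaussian vector $X_{T^c}^\top a$ would lie in the proper subspace spanned by the rows of $X_T$. The convex set of minimizers is then finite, so it is a single point.

For a fixed pattern, let $W:=X_{T^c}^\top a$ and $\tilde X:=\Pi_{a^\perp}X_{T^c}$, so that $X_{T^c}=\tilde X+aW^\top/\sigma^2$.

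**Lemma A.1.** *On the event that the pattern is $\pi$, the variables $(X_T,\tilde X,\beta,\alpha_T,r_{T^c})$ have the density*
$$c_\pi\,\mu^d\det(X_TX_T^\top)\exp\Big(-\tfrac12\|X_T\|_{\mathrm F}^2-\tfrac12\|\tilde X\|_{\mathrm F}^2-\sum_{j\in T}U(\langle x_j,h\rangle)-\Psi(W)\Big)\tag{4}$$
*on the set where $\alpha_T\in\mathcal I^T$ and $a_jr_j>0$ for all $j\notin T$. Here $0^0=1$, $c_\pi$ does not depend on $\mu$, $W=\mu\beta-X_T^\top\alpha_T$, and*
$$\Psi(W):=\frac{\|W\|^2}{2\sigma^2}+\sum_{j\notin T}U\Big(r_j+\langle\tilde x_j,h\rangle+\frac{a_j\langle W,h\rangle}{\sigma^2}\Big).$$

*Proof.* For fixed $\pi$, the variables $X_T,\tilde X,W,z$ are independent, and $W\sim\mathcal N(0,\sigma^2I)$. Given $X_T$, the map
$$(\beta,\alpha_T)\mapsto(z_T,W)=(X_Th,\ \mu\beta-X_T^\top\alpha_T)$$
is an affine bijection with Jacobian $\mu^d\det(X_TX_T^\top)$. For $j\notin T$, substitute $z_j=r_j+\langle x_j,h\rangle$, which has Jacobian $1$. By (3), the pattern is $\pi$ exactly on the stated set. ∎

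If $\|\beta\|\le C$, differentiation gives
$$\|\nabla^2\Psi\|\le\frac Cn\ \text{ everywhere},\qquad \|\nabla\Psi(W)\|\le C\Big(1+\frac{\|X\|+\|z\|}{\sqrt n}\Big).\tag{5}$$

**Lemma A.2.** *If $c_0$ is small enough, there is an overwhelming event $G$ on which*

**(G1)** *$\|X\|\le3\sqrt n$, and $\|Xv\|_1\ge cn\|v\|$ for all $v$;*

**(G2)** *$\|z\|\le C\sqrt n$ and $\|\beta\|\le C$;*

**(G3)** *$|T|\ge p/2$, and $\|sh+te_1\|\asymp\|X_T(sh+te_1)\|/\sqrt n\asymp\sqrt{s^2+t^2}$ for all $s,t\in\mathbb R$.*

*Moreover, $\|\beta\|=\mathcal O_L(1)$ and $d=\mathcal O_L(1+\mu)$.*

*Proof.* The bounds on $\|X\|$ and $\|z\|$ follow from (F1) and the moments of $Z$. For a unit vector $v$, the volume of the $\ell_1$-ball gives $\mathbb P(\|Xv\|_1\le4\delta n)\le(C\delta)^n$. The sphere has a $\delta$-net of size at most $(3/\delta)^p$, and passing to the net changes $\|Xv\|_1$ by at most $3\delta n$. Since $p\le(1-\eta)n$, a small constant $\delta$ yields (G1).

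Comparing $\beta$ with $0$ gives $\|X\beta\|_1\le C\|y\|_1$, hence (G2). It also gives $\|\beta\|^2\le C\|y\|_1^2\operatorname{tr}(X^\top X)^{-1}=\mathcal O_L(n^C)$, because the diagonal entries of $(X^\top X)^{-1}$ are inverse $\chi^2_{n-p+1}$ variables.

For $\mu>0$, compare (4) with the density for the parameter $2\mu$ at the same point. The latter has an extra factor $2^d$, and $W$ is replaced by $W+\mu\beta$. Under (G1) and (G2), this raises $\Psi$ by at most $C\mu$, by (5). Integrating and summing over all patterns yields
$$\mathbb E\big[2^d\,\mathbf 1_{\text{(G1)},\text{(G2)}}\big]\le e^{C\mu}.$$
This proves the bound on $d$. For small $c_0$ it also shows that $|T|\ge p/2$ is overwhelming.

Finally, let $s^2+t^2=1$. The entries of $sz+tXe_1$ are independent with bounded densities. For an index set $A$ of size $\lceil p/2\rceil$, therefore,
$$\mathbb P\big(\|sz_A+tX_Ae_1\|\le\delta\sqrt n\big)\le(C\delta)^{p/2}.$$
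Take a union bound over at most $2^n$ sets and a $c\delta$-net of the circle. With overwhelming probability, all these norms are at least $c\sqrt n$. Since $z_T=X_Th$, this and the bounds on $\|X\|$ and $\|h\|$ give (G3). ∎

The *gap* of an observation measures how far it is from a tie:
$$g_j:=\begin{cases}\min\{|r_j|,1\},&j\notin T,\\ \operatorname{dist}(\alpha_j,\{\tau-1,0,\tau\}),&j\in T.\end{cases}$$
Put $\zeta_j:=1+z_j^2+x_{j1}^2$ for $j\in T$, and $\zeta_j:=1$ otherwise.

**Lemma A.3.** *Uniformly in $t\ge1$, we have $\sum_j\zeta_j^7\,\mathbf 1\{g_j\le t/n\}=\mathcal O_L(t)$.*

*Proof.* The case $t\ge n$ is trivial, so let $t<n$.

Condition on $\pi$ and on all variables in (4) except $r_{T^c}$. This fixes $X$ and $\beta$. The $r_j$, $j\notin T$, are then independent, with densities proportional to $e^{-U(r+\langle x_j,h\rangle)}$ on half-lines. By (F3),
$$\mathbb P(g_j\le t/n\mid\cdot\,)\le C(t/n)(1+|\langle x_j,h\rangle|).$$
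If $\|X\|\le3\sqrt n$ and $\|\beta\|\le C$, these probabilities sum to at most $Ct$. The moment bound for sums of independent indicators then handles $j\notin T$.

For $j\in T$, condition instead on everything except $\alpha_T$. This fixes the $\zeta_j$. Restrict to the event $\{\|X_T\|\le3\sqrt n,\ \|\beta\|\le C\}$, which does not involve $\alpha_T$. The conditional density is proportional to $e^{-\psi}$ with $\psi(\alpha_T)=\Psi(\mu\beta-X_T^\top\alpha_T)$. By (5), $\|\nabla^2\psi\|\le C$ and $\|\nabla\psi(\alpha_T)\|=\mathcal O_L(\sqrt n)$.

Take distinct $j_1,\dots,j_k\in T$ and fix the other coordinates. The partial derivatives of $\psi$ vary by at most $C_k$ on the remaining cube. By (F3), the conditional probability that all $k$ gaps are at most $t/n$ is bounded by
$$C_k(t/n)^k\prod_{i\le k}\big(1+|\partial_{j_i}\psi(\alpha_T)|\big).$$
Expanding the $q$-th power and grouping equal indices, the $q$-th moment of the sum over $T$ is at most
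$$C_q\sum_{k\le q}(t/n)^k\,\mathbb E\Big(\sum_{j\in T}\zeta_j^{7q}(1+|\partial_j\psi(\alpha_T)|)\Big)^k .$$
The inner sum is $\mathcal O_L(n)$ by the Cauchy–Schwarz inequality, which proves the claim. ∎

### A.2 The subspaces in which the solution can move

For $S\subseteq T$, let $V_S:=\ker X_{T\setminus S}$ and $\Pi_S:=\Pi_{V_S}$. Then $\dim V_S=d+|S|$.

**Definition A.4.** A family of random variables $(Q_S)_{S\subseteq T}$ is *tame* if there is a $\sigma$-algebra $\mathcal A$, for which $T$ and $\alpha_T$ are measurable, such that
$$\mathbb P\big(G\cap\{Q_S>C(d+|S|+1+t)\}\mid\mathcal A\big)\le Ce^{-t}\qquad\text{for all }S\text{ and }t\ge0.$$

**Lemma A.5.** *Let $(Q_S)$ be tame. Let the set $T_0\subseteq T$ and the weights $w_j\ge1$ be determined by $(T,\alpha_T)$. Then there is a $\Theta=\mathcal O_L(1)$ such that, on $G$ and for all $S\subseteq T_0$,*
$$Q_S\le C\Big(d+\sum_{j\in S}w_j+\sum_{j\in T_0}e^{-w_j}+\Theta\Big).$$

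*Proof.* Apply the definition with $t=\sum_Sw_j+\sum_{T_0}e^{-w_j}+s$. We have
$$\sum_{S\subseteq T_0}e^{-\sum_Sw_j}=\prod_{T_0}(1+e^{-w_j})\le\exp\Big(\sum_{T_0}e^{-w_j}\Big).$$
So the failure probabilities sum to at most $Ce^{-s}$. ∎

Let $N(v):=\#\{j\notin T:|r_j|\le\operatorname{sign}(r_j)\langle x_j,v\rangle\}$. This counts the nonzero residuals that change sign when $\beta$ moves to $\beta+v$.

**Lemma A.6.** *If $c_0$ is small and $C_1$ is large, the family $Q_S:=\sup_{v\in V_S}\big(n\min\{\|v\|,1\}-C_1N(v)\big)$ is tame.*

*Proof.* Condition on $\pi$ and on everything in (4) except $r_{T^c}$, and assume (G1) and $\|\beta\|\le C$. Since $Q_S\le n$, we may assume $|S|\le\delta n$ for a small constant $\delta$.

For a unit vector $v\in V_S$, we have $\|X_Tv\|_1\le3\sqrt\delta\,n$. Hence (G1) and (3) give
$$\sum_{j\notin T}|a_j\langle x_j,v\rangle|\ge cn,\qquad\Big|\sum_{j\notin T}a_j\langle x_j,v\rangle\Big|\le C\mu+3\sqrt\delta\,n .$$
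For small $\delta$ and $c_0$, the positive terms of the second sum add up to at least $cn/4$. Put $s_j:=\operatorname{sign}a_j$. As $\|Xv\|^2\le9n$, there is a constant $b\in(0,1)$ such that at least $2bn$ indices $j\notin T$ satisfy $s_j\langle x_j,v\rangle\ge2b$.

Let $B:=\{j\notin T:|\langle x_j,h\rangle|\le C_2\}$. For large $C_2$, it omits at most $bn$ indices of $T^c$. With $\theta(u):=\min\{1,(u/b-1)_+\}$, we obtain
$$\sum_{j\in B}\theta(s_j\langle x_j,v\rangle)\ge bn\qquad\text{for all unit }v\in V_S.$$

Fix $s\in(0,1]$. For $j\in B$, the conditional density of $|r_j|$ is bounded below on $(0,1]$. So there are independent indicators $\chi_j\le\mathbf 1\{|r_j|\le bs\}$ with a common mean $c_1s$, and
$$N(sv)\ge\sum_{j\in B}\chi_j\,\theta(s_j\langle x_j,v\rangle).$$
The right side has mean at least $c_1bsn$ and variance at most $sn$. By symmetrization and contraction, its expected maximal deviation over unit $v\in V_S$ is at most
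$$C\Big(s\sum_j\|\Pi_Sx_j\|^2\Big)^{1/2}\le C\sqrt{sn\dim V_S}.$$
If $sn\ge C\dim V_S$, then (F2) gives $\inf_vN(sv)\ge csn$ with probability at least $1-e^{-csn}$.

Take a union bound over all dyadic $s\le1$ with $sn\ge C(\dim V_S+1+t)$. The total failure probability is at most $Ce^{-t}$. Since $N$ is nondecreasing along rays, the claim follows. ∎

The last lemma says that the spaces $V_S$ are nearly orthogonal to the plane $F:=\operatorname{span}\{e_1,h\}$, which contains $\beta$.

**Lemma A.7.** *There is a tame family $(Q_S)$ such that, on $G$ and for all $S\subseteq T$,*
$$n\|\Pi_F\Pi_S\|^2\le C\Big(Q_S+\sum_{j\in S}\zeta_j\Big).$$

*Proof.* Condition on $\pi$, on all variables in (4) except $X_T$, and on the restriction of $X_T$ to $F$. We may assume (G3). The conditioning fixes $X_Th$ and $\Pi_FW$, while $\Pi_{F^\perp}W=-\Pi_{F^\perp}X_T^\top\alpha_T$. Put
$$\Sigma:=I+\alpha_T\alpha_T^\top/\sigma^2,\qquad M:=\Sigma^{1/2}X_T,$$
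so that $I\preceq\Sigma\preceq CI$. By (4), the restriction of $M$ to $F^\perp$ has a density proportional to $\det(MM^\top)$ times the standard Gaussian density.

With respect to the decompositions $F\oplus F^\perp$ and $MF\oplus(MF)^\perp$, write
$$M=\begin{pmatrix}M_1&B\\0&M_2\end{pmatrix}.$$
The Schur complement formula gives
$$\det(MM^\top)=\det(M_2M_2^\top)\det(M_1)^2\det\big(I_2+M_1^{-1}B\,\Pi_{\ker M_2}B^\top M_1^{-\top}\big).$$
Condition also on $M_2$. The last factor is always at least $1$. On $G$ it is at most $C$, because $\|M_1^{-1}\|\le C/\sqrt n$ and $\|B\|\le C\sqrt n$ there. So on $G$ the conditional density of $B$ is at most $C$ times the standard Gaussian density.

The space $\Pi_{F^\perp}V_S$ consists of those $v\in F^\perp$ with $Mv\in MF+\Sigma^{1/2}\mathbb R^S$. This condition involves $M_2$ but not $B$. Let $Q_S$ be the squared norm of the restriction of $B$ to this space. By (F1), this family is tame.

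Now work on $G$ and let $v\in V_S$ be a unit vector. The vector $M_1\Pi_Fv+B\Pi_{F^\perp}v$ is the projection of $Mv$ onto $MF$. Its norm is the maximum of $\langle Mv,Mv'\rangle$ over $v'\in F$ with $\|Mv'\|=1$. By (G3), each such $v'$ equals $sh+te_1$ with $s^2+t^2\le C/n$. Hence $\|X_Sv'\|^2\le(C/n)\sum_S\zeta_j$. Since $X_Tv$ is supported on $S$,
$$\langle Mv,Mv'\rangle=\langle X_Sv,X_Sv'\rangle+\frac{\langle\alpha_S,X_Sv\rangle\langle\alpha_T,X_Tv'\rangle}{\sigma^2}\le C\Big(\sum_S\zeta_j\Big)^{1/2}+C\sqrt{|S|}.$$
Finally, $\|M_1\Pi_Fv\|\ge c\sqrt n\|\Pi_Fv\|$, $\|B\Pi_{F^\perp}v\|^2\le Q_S$ and $|S|\le\sum_S\zeta_j$. ∎

## B Proofs

### B.1 Proofs for Section 2

Unprimed symbols refer to the first SVM and primed symbols to the second. For small $c_0$, Appendix A applies to both, with $\eta/2$ in place of $\eta$ for the second. Extend $\beta'$ by zeros and put $\Delta:=\beta'-\beta$, so that $\|f_1-f_2\|_{L_2(\mathrm P^X)}=\|\Delta\|$. Let $X_+$ be the matrix of the $m$ new inputs, and let $R$ be the span of the $l$ omitted coordinates.

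*Proof of Theorem 2.1.* Define
$$K:=n(\varepsilon^{1/3}+\lambda),\qquad J:=\{j\le n:\operatorname{sign}r_j\ne\operatorname{sign}r_j'\},\qquad \mathcal E:=\sum_{j\le n}(r_j'-r_j)(\alpha_j'-\alpha_j).$$
Then $K\ge\max\{n^{2/3},m,l,n\lambda_1\}$ and $\omega\asymp\sqrt{n\varepsilon/K}$.

*Step 1: sign changes require work.* Every term of $\mathcal E$ is nonnegative, because $\partial\rho$ is monotone. For $j\in J$ the term is at least $g_jg_j'$. Indeed, if $r_j=0\ne r_j'$, then $|r_j'-r_j|\ge g_j'$ and $|\alpha_j'-\alpha_j|\ge g_j$. The case $r_j\ne0=r_j'$ is symmetric. If the residuals have opposite signs, then $|\alpha_j'-\alpha_j|=1$ and $|r_j'-r_j|\ge g_j$.

With $u_j:=ng_j/K$ and $u_j':=ng_j'/K$, it follows that
$$\sum_{j\in J}u_ju_j'\le n^2\mathcal E/K^2 .$$
Put
$$w_j:=\max\{1,u_j^{1/4}\},\qquad \gamma(u):=\min\{K^{1/2},u^{-1/2},u^{-3/2}\},$$
$$\gamma_j:=\zeta_j^7\gamma(u_j)+\gamma(u_j'),\qquad\Gamma:=\sum_{j\le n}\gamma_j .$$
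The derivative $\gamma'$ vanishes on $(0,1/K)$, and $\int_0^\infty u|\gamma'(u)|\,du\le C$. Lemma A.3 and Minkowski's inequality therefore give $\Gamma=\mathcal O_L(K)$.

We claim that $w_j\le\gamma_j+\sqrt{u_ju_j'\gamma_j}$. Note that $u_j\le n/K\le K$. There are three cases.

- If $u_j\le1$, then $\gamma_j\ge1=w_j$.
- If $u_j>1$ and $u_j'\le1/u_j$, then $\gamma_j\ge u_j^{1/2}\ge w_j$.
- If $u_j>1$ and $u_j'>1/u_j$, then $u_ju_j'\gamma_j\ge u_j^{1/2}$. Use the term $\gamma(u_j')$ when $u_j'\le u_j$, and $\gamma(u_j)$ otherwise.

Summing over $J$ and applying the Cauchy–Schwarz inequality yields
$$w(J):=\sum_{j\in J}w_j\le\Gamma+\frac nK\sqrt{\Gamma\mathcal E}.\tag{6}$$

*Step 2: the position of $\Delta$.* For $S:=J\cap T$, we have $\Delta\in V_S$. Also $N(\Delta)\le|J|\le w(J)$.

Two further families are tame. The first is $\|X_+\Pi_S\|^2-Cm$, by (F1), since $X_+$ is independent of the first sample.

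The second is $n\|\Pi_R\Pi_S\|^2-Cl$. Rotations fixing $e_1$ preserve the law of the first sample and leave $T$ and $\alpha_T$ unchanged. Given the orbit of the sample, we may therefore regard $V_S$ as fixed and $R$ as the range of a standard Gaussian $(p-1)\times l$ matrix $E$ in $e_1^\perp$. Then $\|\Pi_R\Pi_S\|\le\|\Pi_SE\|/s_{\min}(E)$. Now (F1) gives the required tail for $t\le cn$, and larger $t$ is trivial.

Apply Lemma A.5 with the weights $w_j$ to these two families and to those of Lemmas A.6 and A.7. Let $\Theta$ be the largest of the four resulting variables, and put
$$\Xi:=w(J)+d+\Gamma+\Theta+K .$$
We have $e^{-w_j}\le C\gamma_j$ and $\zeta_j\le w_j+\zeta_j^7w_j^{-6}\le w_j+\gamma_j$. On $G\cap G'$, where $\|\Delta\|\le C$, we conclude that
$$n\|\Delta\|\le C\,\Xi,\tag{7}$$
$$\Upsilon:=\frac{\|X_+\Delta\|}{\sqrt n}+\|\Pi_R\Delta\|+\|\Pi_F\Delta\|\le C\sqrt{\Xi/n}\ \|\Delta\| .\tag{8}$$

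*Step 3: the work supplied by the perturbation.* Let $\alpha_+'$ be the dual variables of the new observations and $\alpha'$ those of the old ones. The optimality condition of the second SVM is
$$X^\top\alpha'+X_+^\top\alpha_+'=\mu'\beta'+\nu\qquad\text{for some }\nu\in R.$$
The omitted columns are independent of the second SVM. So $\nu$ is conditionally Gaussian and $\|\nu\|=\mathcal O_L(\sqrt{nl})$. Subtracting (3) and using $r'-r=-X\Delta$ gives
$$\mathcal E+\mu'\|\Delta\|^2=\langle\alpha_+',X_+\Delta\rangle-(\mu'-\mu)\langle\beta,\Delta\rangle-\langle\nu,\Delta\rangle.\tag{9}$$
Here $\|\alpha_+'\|\le\sqrt m$, $|\mu'-\mu|\le Cn\sqrt\varepsilon$ and $\beta\in F$. By (8), on $G\cap G'$,
$$\mathcal E+\mu'\|\Delta\|^2\le\mathcal O_L(1)\sqrt{n\varepsilon\,\Xi}\ \|\Delta\| .\tag{10}$$

*Step 4: conclusion.* Since $\sqrt{n\varepsilon}\le K^{3/2}/n$, (7) and (10) give $\mathcal E\le\mathcal O_L(1)(K\Xi)^{3/2}/n^2$. Insert this into (6), and recall that $d+\Gamma+\Theta=\mathcal O_L(K)$ and $\Xi\ge K$. We obtain $\Xi\le\mathcal O_L(1)K^{1/4}\Xi^{3/4}$, that is,
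$$\Xi=\mathcal O_L(K).\tag{11}$$
If $\lambda\le\varepsilon^{1/3}$, then (7) gives $\|\Delta\|=\mathcal O_L(\varepsilon^{1/3})$. Otherwise $K\le2n\lambda\le\mu'$, and (10) gives $\|\Delta\|=\mathcal O_L(\sqrt{\varepsilon/\lambda})$. ∎

*Proof of Theorem 2.2.* We first show that $\mathbb E\Upsilon\ge c\sqrt\varepsilon$. By assumption, one of the following cases occurs.

*(i) $m/n\ge\varepsilon/4$.* Let $i$ be a new observation, and fix all data except $z_i$. The fitted value $\langle x_i,h'\rangle$ is nondecreasing in $z_i$ outside a null set. To see this, let $z<\bar z$ have fitted values $t>\bar t$. Adding the two strict optimality inequalities gives
$$\rho(z-t)+\rho(\bar z-\bar t)<\rho(z-\bar t)+\rho(\bar z-t),$$
which contradicts convexity.

Let $\Phi$ be the distribution function of $Z$, so that $\xi:=\Phi(z_i)$ is uniform. Then $\Phi(\langle x_i,h'\rangle)=\phi(\xi)$ for a nondecreasing $\phi$. Moreover, $\phi(\xi)=\xi$ on $\{i\in T'\}$, whose conditional probability we call $s$. With an independent copy $\bar\xi$,
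$$\operatorname{Cov}(\xi,\phi(\xi))=\tfrac12\mathbb E(\xi-\bar\xi)(\phi(\xi)-\phi(\bar\xi))\ge s^4/12 .$$
By exchangeability and (G3), $\mathbb Es=\mathbb E|T'|/(n+m)\ge c$. The old value $\langle x_i,h\rangle$ is independent of $z_i$. Hence
$$\mathbb E\big[(\xi-\tfrac12)\big(\Phi(\langle x_i,h'\rangle)-\Phi(\langle x_i,h\rangle)\big)\big]\ge c .$$
As $\Phi$ is Lipschitz,
$$\mathbb E|\langle x_i,\Delta\rangle|\ge c .\tag{12}$$
Thus $\mathbb E\|X_+\Delta\|\ge\mathbb E\|X_+\Delta\|_1/\sqrt m\ge c\sqrt m$.

*(ii) $l/n\ge\varepsilon/4$.* Here $\Pi_R\Delta=-\Pi_Rh$. The vector $\Pi_{e_1^\perp}h$ is rotation invariant in $e_1^\perp$, and its norm is at least $c$ on $G$ by (G3). So $\mathbb E\|\Pi_R\Delta\|\ge c\sqrt{l/n}$.

*(iii) $\lambda_1=0$ and $\lambda_2^2\ge\varepsilon/2$.* Then $\mu'\ge\sqrt n$, and $\mathbb Eh=0$ by the symmetry $X\mapsto-X$.

Let $b$ be the first column of the second design. Consider the problem $\min\sum_j\rho(r_j)+\frac{\mu'}2\|\cdot\|^2$ on the other columns, with outputs $z-tb$. Denote its dual solution by $\alpha(z-tb)$, and its value plus $\mu't^2/2$ by $\Lambda(t)$. The function $\Lambda$ is strictly convex, $\Lambda(-\cdot)$ has the same law as $\Lambda$, and $h_1'$ minimizes $\Lambda(t)+\mu't$. For each $t$, almost surely,
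$$\Lambda'(t)=\mu't-\langle b,\alpha(z-tb)\rangle .$$
We have $\mathbb P(h_1'>t)=\mathbb P(\Lambda'(t)<-\mu')$ and, by symmetry, $\mathbb P(h_1'<-t)=\mathbb P(\Lambda'(t)<\mu')$. Therefore
$$-\mathbb Eh_1'=\int_0^\infty\mathbb P\big(-\mu'\le\Lambda'(t)<\mu'\big)\,dt .$$

The variable $\Lambda'(0)$ is conditionally centered Gaussian with variance at most $n+m$. So $\mathbb P(|\Lambda'(0)|\le\mu'/2)\ge c_1$.

The optimal value is convex in the outputs and has gradient $\alpha$. Hence $\alpha_j$ is nondecreasing in the $j$-th output, with values in an interval of length $1$. Since $z_j$ has a bounded density, shifting it by $tb_j$ changes the conditional mean of $\alpha_j$ by at most $Ct|b_j|$. It follows that $\mathbb E\Lambda'(t)\le Cnt$ for $t\ge0$.

Apply Markov's inequality to $\Lambda'(t)-\Lambda'(0)\ge0$. For $t\le c\lambda_2$, the integrand above is at least $c_1/2$. Thus $\mathbb E\|\Pi_F\Delta\|\ge|\mathbb E\Delta_1|\ge c\lambda_2$.

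In all three cases, (8), (11) and the Cauchy–Schwarz inequality give $\mathbb E\|\Delta\|^2\ge cn\varepsilon/K\ge c\,\omega^2$. Theorem 2.1 with $q=4$ and the Paley–Zygmund inequality prove the first assertion.

Now let $\lambda_1=0$, so that $d=0$ and $K=n\omega$. By (11), $\mathbb E|J|\le CK$. For the converse, apply Lemmas A.5 and A.6 with the weights $\log(1/\delta)+w_j^{1/2}$, where $\delta\in(0,1)$. On $G\cap G'$ this gives
$$n\|\Delta\|\le C\Big(|J|\log(e/\delta)+\sqrt{|J|\,w(J)}+\delta\Gamma+\mathcal O_L(1)\Big).$$
The left side has expectation at least $cK$. Taking expectations and choosing $\delta$ to be a small constant yields $\mathbb E|J|\ge cK$. ∎

### B.2 Proofs for Section 3

*Proof of Theorem 3.1.* We use Appendix B.1 with $m=1$, $l=0$ and $\lambda_1=\lambda_2=0$, so that $K\asymp n^{2/3}$. Put $\hat h:=h/\|h\|$. By Theorem 2.1, (8) and (11),
$$\|\Delta\|=\mathcal O_L(n^{-1/3}),\qquad\langle\hat h,\Delta\rangle=\mathcal O_L(n^{-1/2}).\tag{13}$$

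*Step 1: reduction to a trace.* The risk equals $\mathbb E\,\ell(Z+\|h\|N_0)$ with $N_0\sim\mathcal N(0,1)$. It is a Lipschitz function of $\|h\|^2$, since $Z$ has a bounded density. By (13), $\mathcal R(f)-\mathcal R(f^{(i)})=\mathcal O_L(n^{-1/2})$. It therefore suffices to treat $\frac1n\sum_i\xi_i$, where
$$\xi_i:=\ell(y_i-f^{(i)}(x_i))-\mathcal R(f^{(i)}).$$
Its second moment is $\mathbb E\xi_1\xi_2+\mathcal O(1/n)$.

As in Devroye and Wagner (1979), we delete both observations. From now on $\beta,h,T$ refer to the *base sample* of observations $3,\dots,n$, and $\mathbb E_0$ denotes expectation given that sample. For $i=1,2$, let $\Delta_i$ be the change caused by adding observation $i$, and put
$$y_i^\circ:=y_i-\langle x_i,\beta\rangle,\qquad \xi_i^\circ:=\ell(y_i^\circ)-\mathbb E_0\ell(y_i^\circ),\qquad v_i:=\ell'(y_i^\circ)x_i-\mathbb E_0[\ell'(y_i^\circ)x_i].$$
Both $\xi_i$ and $\xi_i^\circ$ are centered given all observations other than $i$, and $\xi_i^\circ$ does not depend on observation $3-i$. Hence
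$$\mathbb E\xi_1\xi_2=\mathbb E(\xi_1-\xi_1^\circ)(\xi_2-\xi_2^\circ).$$

With $t=\langle x_1,\Delta_2\rangle$, consider the remainder $\ell(y_1^\circ-t)-\ell(y_1^\circ)+\ell'(y_1^\circ)t$. It equals $t^2$ for the squared loss and lies between $0$ and $|t|\mathbf 1\{|y_1^\circ|\le|t|\}$ for the pinball loss. As $t$ is independent of $z_1$, its second moment is $\mathcal O(1/n)$ in both cases. So $\xi_1-\xi_1^\circ$ equals $-\langle v_1,\Delta_2\rangle$ up to $\mathcal O(n^{-1/2})$ in $L_2$.

Since $\langle v_1,\Delta_2\rangle=\mathcal O_L(n^{-1/3})$, the upper bound follows. Dropping the index of the added observation, we also obtain
$$\mathbb E\xi_1\xi_2=\mathbb E\operatorname{tr}(A^2)+\mathcal O(n^{-5/6}),\qquad A:=\mathbb E_0[\Delta v^\top].$$

For random vectors $D$ and $v$, the Cauchy–Schwarz inequality applied to each row gives
$$\|\mathbb E_0[Dv^\top]\|_{\mathrm F}^2\le\|\mathbb E_0[vv^\top]\|\ \mathbb E_0\|D\|^2 .\tag{14}$$
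By (13) and (14), $\|A\|_{\mathrm F}=\mathcal O_L(n^{-1/3})$ and $\|A^\top\hat h\|=\mathcal O_L(n^{-1/2})$.

Let $P:=\Pi_{h^\perp}$. Given the base sample, $Px$ is independent of $y^\circ$, so
$$A_0:=PAP=\mathbb E_0\big[\ell'(y^\circ)\,P\Delta\,(Px)^\top\big].$$
Let $A_0^-$ be the antisymmetric part of $A_0$. Block multiplication gives
$$\operatorname{tr}(A^2)\ge\operatorname{tr}(A_0^2)-2\|A^\top\hat h\|\,\|A\|_{\mathrm F}=\|A_0\|_{\mathrm F}^2-2\|A_0^-\|_{\mathrm F}^2-\mathcal O_L(n^{-5/6}).$$
It remains to prove that $\mathbb E\|A_0\|_{\mathrm F}^2\ge cn^{-2/3}$ and $\mathbb E\|A_0^-\|_{\mathrm F}^2=o(n^{-2/3})$.

*Step 2: $A_0$ is large.* Let $\alpha_+$ be the dual variable of the added observation, which is almost surely nonzero. By (9), $\alpha_+\langle x,\Delta\rangle\ge0$. By (3), $\alpha_+(y^\circ-\langle x,\Delta\rangle)\ge0$. So $\langle x,\Delta\rangle$ lies between $0$ and $y^\circ$, and (12) gives
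$$\mathbb E[\ell'(y^\circ)\langle x,\Delta\rangle]\ge c_1$$
for both test losses.

We show that most of this comes from a subspace of dimension $\mathcal O(K)$ determined by the base sample. Fix $b\ge1$ and put $S_b:=\{j\in T:u_j\le b\}$ and $V:=V_{S_b}+\mathbb Rh$. By Lemma A.3, $\mathbb E|S_b|\le CbK$.

Since $V_S=X_T^{-1}\mathbb R^S$, the vector $\Pi_{V^\perp}\Delta$ lies in $\Pi_{V^\perp}V_{S\setminus S_b}$ for $S=J\cap T$. The squared norms of the projections of $x$ onto the spaces $\Pi_{V^\perp}V_{S'}$, $S'\subseteq T$, form a tame family. Apply Lemma A.5 with $T_0=T\setminus S_b$ and the weights $w_j^{1/2}$. On $T_0$ we have $w_j^{1/2}\le b^{-1/8}w_j$ and $\exp(-w_j^{1/2})\le Cb^{-1/8}\gamma_j$. By (11) and (13),
$$\langle x,\Pi_{V^\perp}\Delta\rangle^2\le\mathcal O_L(b^{-1/8}K+1)\,\|\Delta\|^2=\mathcal O_L(b^{-1/8}+n^{-2/3}),$$
with constants independent of $b$.

Let $\Pi$ be the projection onto $V\cap h^\perp$, which has rank at most $|S_b|$. Decompose $\Delta=\Pi\Delta+\langle\hat h,\Delta\rangle\hat h+\Pi_{V^\perp}\Delta$. For a large constant $b$ and large $n$, the last two parts contribute at most $c_1/2$. Therefore
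$$\frac{c_1}2\le\mathbb E[\ell'(y^\circ)\langle x,\Pi\Delta\rangle]=\mathbb E\operatorname{tr}(\Pi A_0)\le\sqrt{CbK}\,\big(\mathbb E\|A_0\|_{\mathrm F}^2\big)^{1/2}.$$

*Step 3: $A_0$ is nearly symmetric.* Define
$$\mathcal V(x,y^\circ):=\min_{\delta\in\mathbb R^p}\Big\{\sum_{j\ge3}\big[\rho(r_j-\langle x_j,\delta\rangle)-\rho(r_j)\big]+\rho(y^\circ-\langle x,\delta\rangle)\Big\}.$$
This function is convex and $1$-Lipschitz in $y^\circ$. For fixed $y^\circ$, it is bounded and Lipschitz in $x$, because the sum is nonnegative and coercive. Almost everywhere the pattern is locally constant, and the envelope theorem gives
$$\nabla_x\mathcal V=-\alpha_+\Delta,\qquad\partial_{y^\circ}\mathcal V=\alpha_+ .$$

Let $\mathcal B$ be generated by the base sample, the new noise $z$ and $\langle x,\hat h\rangle$. Given $\mathcal B$, the value $y^\circ$ is fixed and $Px$ is standard Gaussian on $h^\perp$. Gaussian integration by parts gives
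$$\mathbb E[\alpha_+P\Delta(Px)^\top\mid\mathcal B]=-\mathbb E[\mathcal V\,(Pxx^\top P-P)\mid\mathcal B],$$
which is a symmetric matrix. For any bounded $\mathcal B$-measurable $\kappa$, (14) therefore implies
$$\|A_0^-\|_{\mathrm F}^2\le\mathbb E_0\big[\ell'(y^\circ)^2(1-\kappa\alpha_+)^2\|\Delta\|^2\big].\tag{15}$$

We show that $\alpha_+$ is close to $\bar\alpha:=\mathbb E[\alpha_+\mid\mathcal B]$. For $s>0$, let $D_s:=(\mathcal V(x,y^\circ+s)-\mathcal V(x,y^\circ))/s$. By convexity, $D_s$ lies between the values of $\alpha_+$ at $z$ and at $z+s$. Since $\alpha_+$ is monotone in $z$ and the noise density is bounded, $\mathbb E|\alpha_+-D_s|\le Cs$.

The Poincaré inequality and (13) give $\mathbb E|\mathcal V-\mathbb E[\mathcal V\mid\mathcal B]|\le Cn^{-1/3}$. Shifting $z$ by $s$ changes its law by at most $Cs$ in total variation. As $|D_s|\le1$, we may truncate before making this shift, and obtain
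$$\mathbb E\big|D_s-\mathbb E[D_s\mid\mathcal B]\big|\le Cn^{-1/3}/s+Cs .$$
The choice $s=n^{-1/6}$ yields $\mathbb E|\alpha_+-\bar\alpha|\le Cn^{-1/6}$.

Let $t:=n^{-1/30}$ and $\kappa:=\mathbf 1\{|\bar\alpha|\ge t\}/\bar\alpha$. By Lemma A.3 and exchangeability, $\mathbb P(|\alpha_+|\le2t)\le Ct$. Hence
$$\mathbb E(1-\kappa\alpha_+)^4\le\mathbb P(|\bar\alpha|<t)+t^{-4}\,\mathbb E|\alpha_+-\bar\alpha|\le Cn^{-1/30}.$$
By (13), (15) and Hölder's inequality, $\mathbb E\|A_0^-\|_{\mathrm F}^2=\mathcal O(n^{-2/3-1/60})$. This completes the proof. ∎
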